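# A Dimension-Free S-Lemma for the Generalized Extended Trust Region Subproblem with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized extended trust region subproblem (GETRS) with linear constraints minimizes a quadratic function subject to one quadratic inequality and $m$ linear inequalities. Its basic semidefinite programming (SDP) relaxation is exact only under extra conditions on the data. We prove an S-lemma for this problem that needs no condition. Its multipliers are sums of squares whose degree is bounded in terms of $m$ alone, independently of the number $n$ of variables and of the coefficients. For fixed $m$, one SDP feasibility problem of size polynomial in $n$ therefore decides exactly whether a given number is a lower bound for the GETRS. More generally, every infeasible system of $m$ quadratic equations and inequalities whose Hessians span a space of dimension at most two has a Positivstellensatz refutation of degree bounded in terms of $m$. The general bound is a tower of exponentials of fixed height. For strict lower bounds on a GETRS satisfying a recession condition, we reduce it to $2^{O(m^2)}$. The general theorem fails for three Hessians, even when the third comes from a three-dimensional second order cone constraint.

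**Keywords:** quadratically constrained quadratic programming • extended trust region subproblem • S-lemma • Positivstellensatz • semidefinite programming

## 1. Introduction

This paper concerns certificates of global optimality for the problem

$$
\begin{aligned}
\min\quad & f_1(z):=\tfrac12 z^TCz+c^Tz\\
\text{s.t.}\quad & f_2(z):=\tfrac12 z^TBz+b^Tz+e\le 0,\\
& A^Tz\le d.
\end{aligned}\tag{P$_0$}
$$

Here $C$ and $B$ are arbitrary symmetric $n\times n$ matrices and $A$ is an $n\times m$ matrix. Problem (P$_0$) is the polyhedral case of the *generalized extended trust region subproblem* (GETRS) of Jiang and Li [15]. It is the *extended trust region subproblem* (ETRS) when $f_2\le0$ describes a ball.

For $m=0$, the S-lemma of Yakubovich [24] shows that, under the Slater condition, one scalar multiplier certifies every valid lower bound. This already fails for $m=1$. One response has been to find conditions under which scalar multipliers still suffice. Jeyakumar and Li [14], Locatelli [18], and Ho-Nguyen and Kılınç-Karzan [12] did so for the ETRS. Jiang and Li [15] did so for the GETRS and obtained an S-lemma with linear inequalities, which requires suitable recession directions in the null spaces of certain matrices $C+\lambda B$. A second response has been to strengthen the relaxation. For the ETRS this succeeds with one linear constraint (Sturm and Zhang [22]), two parallel constraints (Burer and Anstreicher [6]), and constraints that do not intersect inside the ball (Burer and Yang [7]). The strengthened relaxation can have a gap when two constraints intersect [6]. Systems of two quadratic equations or inequalities without linear constraints are treated by Wang et al. [23].

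Algorithms are known in much greater generality. For fixed $m$ the ETRS is polynomially solvable (Bienstock and Michalka [3]), and so is the feasibility problem for any fixed number of quadratic constraints (Barvinok [1], Grigoriev and Pasechnik [10]). This raises the question of whether every GETRS with fixed $m$ has exact semidefinite certificates of polynomial size.

The natural certificates come from real algebra. Consider a polynomial system

$$
g_j(z)>0\ \ (j\in I_>),\qquad g_j(z)\ge0\ \ (j\in I_\ge),\qquad g_j(z)=0\ \ (j\in I_=). \tag{1}
$$

A *refutation* of (1) is a polynomial identity

$$
\Big(\prod_{j\in I_>}g_j\Big)^{2k}+\sum_{I\subseteq I_>\cup I_\ge}\sigma_I\prod_{j\in I}g_j+\sum_{j\in I_=}\pi_jg_j=0, \tag{2}
$$

where the $\sigma_I$ are sums of squares and the $\pi_j$ are polynomials. Its *degree* is the largest degree of a summand. By the Positivstellensatz of Krivine and Stengle (see Stengle [21]), system (1) is infeasible exactly when it has a refutation. For given $k$ and degree, finding one is an SDP feasibility problem (Parrilo [20]).

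The degree determines the size of this SDP. The general bound of Lombardi et al. [19] is a tower of exponentials in the number of variables. Bounds for certificates without denominators depend on a positivity margin (see, e.g., Zhao and Gan [25]). Neither yields an exact SDP of polynomial size for (P$_0$).

We prove three results.

1. If (1) is infeasible and consists of $m$ quadratic conditions whose Hessians span a space of dimension at most two, then it has a refutation of degree bounded in terms of $m$ only (Theorem 2.2). This gives an S-lemma for every instance of (P$_0$) (Theorem 2.3). It assumes no Slater point, definite combination, simultaneous diagonalization, boundedness, or attainment.
2. Under a recession condition that holds for every ETRS, degree $2^{O(m^2)}$ suffices for every strict lower bound on (P$_0$) (Theorem 3.1).
3. Theorem 2.2 fails for three Hessians. Two quadratic inequalities, one three-dimensional second order cone constraint and one strict linear inequality can force the degree to grow linearly with $n$ (Theorem 4.1).

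To our knowledge, no degree bound independent of both the dimension and the margin was known, even for the ETRS with two intersecting linear constraints.

The proof uses three existing ideas: the substitution of squared coordinates from Ben-Tal and Teboulle [2], the canonical form of a matrix pair as applied to trust region problems by Jiang et al. [16], and recursion over faces as in [3]. The new ingredient is a relaxation involving a number of quantities that is bounded in terms of $m$. We show that it is exact by deforming each of its solutions to a true solution or to a face of the polyhedron.

Section 2 proves the main theorem and the S-lemma. Section 3 gives the improved bound, Section 4 gives lower bounds, and Section 5 concludes.

### 1.1. Notation

We abbreviate positive semidefinite as p.s.d. The *index* of a quadratic form is its number of negative eigenvalues. Vector inequalities are componentwise, and empty products equal one. The optimal value of (P$_0$) is $\operatorname{val}(\mathrm P_0)\in[-\infty,+\infty]$. We write $2^{O(m^2)}$ for a quantity at most $2^{c_0(m+1)^2}$, where $c_0$ is an absolute constant.

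## 2. Dimension-Free Certificates for Systems with Two Hessians

Sections 2.1–2.3 treat two homogeneous quadratic equations together with sign conditions on linear forms. Section 2.4 reduces the general problem to this one.

### 2.1. Preliminaries

Let $E$ be a finite-dimensional real vector space, $q=(q_1,q_2)$ a pair of quadratic forms on $E$, and $a=(a_1,\dots,a_m)$ a list of linear forms. A *member* is a form $q_\lambda=\lambda_1q_1+\lambda_2q_2$ with $\lambda\ne0$. A zero of $q$ is *regular* if the derivative of $q$ there has rank two. Put

$$
P=\{x\in E:a(x)>0\},\qquad G_J=\{x\in E:a_j(x)=0\ \text{for all } j\in J\}.
$$

We use the following published results.

**Fact 2.1** (Lombardi et al. [19, theorem 1.4.2]). *An infeasible system (1) has a refutation whose degree is bounded in terms of the number of variables, the number of polynomials, and their degrees. The bound is a tower of exponentials of fixed height.*

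**Fact 2.2** (Dines [8]). *The image of a linear space under a pair of quadratic forms is a convex cone.*

**Fact 2.3** (from the canonical form; Lancaster and Rodman [17, theorem 9.2]). *The space $E$ is a direct sum of blocks, mutually orthogonal for both forms, with the following properties.*

1. *On a block of dimension $s$, the index of $q_1$ is at least $\lfloor (s-1)/2\rfloor$.*
2. *On a two-dimensional block where $q_1$ is p.s.d., $q=(\xi^2,2\xi\eta)$ in suitable coordinates.*
3. *If $q_1$ is nonsingular and the generalized eigenvalues of the pair are simple, then each block is one-dimensional or complex. A complex block is a copy of $\mathbb C$ on which $q(w)=\Lambda(w^2)$ for a real-linear bijection $\Lambda:\mathbb C\to\mathbb R^2$.*

The absence of regular zeros has two consequences.

**Lemma 2.1.** *Suppose that $P$ is nonempty and contains no regular zero of $q$.*

1. *For every $J$, the restriction of $q$ to $G_J$ has no regular zero $z$ with $a_j(z)>0$ for all $j\notin J$.*
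2. *Some member has index at most $m+4$.*

**Proof.** Suppose that such a $z$ exists, and fix $x\in P$. The implicit function theorem gives $g(\epsilon)\in G_J$, tending to zero with $\epsilon$, such that $q(z+\epsilon x+g(\epsilon))=0$. For small $\epsilon>0$ this is a regular zero in $P$. This proves statement 1.

Let $G=G_{\{1,\dots,m\}}$. If statement 2 fails, every member has index at least five on $G$. The image under $q$ of a subspace of $G$ of codimension at most four then lies in no closed half-plane through the origin. By Fact 2.2, this image is $\mathbb R^2$. We can therefore choose successively $z_1,z_2,z_3\in G$, mutually orthogonal for both forms, with

$$
q(z_1)=(1,0),\qquad q(z_2)=(0,1),\qquad q(z_3)=(-1,-1).
$$

Their sum is a zero of $q$. The derivatives there along $z_1$ and $z_2$ are $(2,0)$ and $(0,2)$, which contradicts statement 1. □

### 2.2. Pseudo-Points and Tests

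A *pseudo-point* on $E$ is a linear functional $\varphi$ on the polynomials of degree at most two, with $\varphi(1)=1$. Its *mean* is the point $\bar x\in E$ such that $\varphi(l)=l(\bar x)$ for every linear form $l$.

A *test* consists of a finite list $\mathcal L$ of linear forms and a finite list $\mathcal S$ of affine maps from $E$ into a Euclidean space. Its *size* is $|\mathcal L|+|\mathcal S|$; the dimension of the target space is not counted. A pseudo-point *passes* the test if

$$
\varphi(ll')=\varphi(l)\varphi(l')\quad(l,l'\in\mathcal L),\qquad \big(\varphi(S^TS')\big)_{S,S'\in\mathcal S}\succeq0 .
$$

The first condition extends to the span of $\mathcal L$ and the constants. The second extends to the span of $\mathcal S$. We combine tests by joining their lists, padding maps with zeros when necessary. Any p.s.d. form $p$ can be written as $\|Sx\|^2$, so a test of size one enforces $\varphi(p)\ge0$.

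**Lemma 2.2.** *Let $T:E\to E'$ be linear, let $W\subseteq E'$ be a subspace, and let $\mathcal T'$ be a test of size $r$ on $E'$. There is a test on $E$, of size at most $(\dim W+2)r$, such that whenever $\varphi$ passes it, all the pseudo-points*

$$
f\mapsto\varphi\big(f(w+tTx)\big),\qquad w\in W,\ t\in\mathbb R,
$$

*pass $\mathcal T'$.*

**Proof.** For each linear form $l$ of $\mathcal T'$, include $l\circ T$. For each map $S$ of $\mathcal T'$, include $x\mapsto S(Tx)-S(0)$ and the constant maps $S(0)$ and $S(w_i)-S(0)$, where the $w_i$ form a basis of $W$. Then $l(w+tTx)$ and $S(w+tTx)$ lie in the spans to which the two conditions extend. □

**Lemma 2.3.** *Let $p$ be a p.s.d. form with kernel $G$, let $\Pi$ be a projection onto $G$, and let $\mathcal T'$ be a test of size $r$ on $G$. Write $\varphi_G(f)=\varphi(f\circ\Pi)$. There is a test on $E$, of size at most $2r+m+3$, such that for every $\varphi$ passing it,*

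1. *$\varphi_G$ passes $\mathcal T'$;*
2. *if $\varphi(p)=0$, then $\varphi_G(q)=\varphi(q)$ and $\varphi_G(a)=\varphi(a)$.*

**Proof.** Lemma 2.2 with $W=\{0\}$ gives statement 1. Write $p=\|Sx\|^2$, and let $f$ be one of $q_1,q_2,a_1,\dots,a_m$. Since $f-f\circ\Pi$ vanishes on $\ker S$, it equals $S^TS_f$ for an affine map $S_f$. Add $S$ and these $m+2$ maps to the test. A p.s.d. matrix with a zero diagonal entry has a zero row, so $\varphi(p)=0$ implies $\varphi(S^TS_f)=0$. □

For $G=G_J$ we apply Lemma 2.3 with $p=\sum_{j\in J}a_j^2$ and also add the $a_j$ to $\mathcal L$. Then $\varphi(p)=0$ whenever $\varphi(a_j)=0$ for all $j\in J$.

The next two lemmas give cases in which a pseudo-point can be replaced directly by a point.

**Lemma 2.4.** *Let $p$ be a quadratic form and let $l_1,\dots,l_r$ be linear forms. There is a test of size at most $3r+2$ with the following property. If $\varphi$ passes it, some $z\in E$ satisfies $p(z)=\varphi(p)$ and $f(z)=\varphi(f)$ for all polynomials $f$ of degree at most two in $l_1,\dots,l_r$.*

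**Proof.** Choose coordinates $(x_+,x_-,x_0)$ with $p=\|x_+\|^2-\|x_-\|^2$. After an orthogonal change within each group, the $l_i$ involve at most $r$ coordinates of each group. Put these coordinates in $\mathcal L$. Let $\mathcal S$ consist of the projections $x_+'$ and $x_-'$ onto the remaining coordinates of the first two groups.

Given $\varphi$, assign to each coordinate in $\mathcal L$ its value under $\varphi$. Choose $z_\pm'$ with $\|z_\pm'\|^2=\varphi(\|x_\pm'\|^2)\ge0$, and set all other coordinates to zero. The resulting point has the required values. □

**Lemma 2.5.** *Suppose that a p.s.d. form $p$, possibly zero, differs from some member by a form of rank at most $r$. There is a test of size $O(r+m+1)$ with the following property. If $\varphi$ passes it, $\varphi(q)=0$ and $\varphi(p)=0$, then some $z\in E$ satisfies $q(z)=0$ and $a(z)=\varphi(a)$.*

**Proof.** After an invertible linear change of $(q_1,q_2)$, the member is $q_1$. On $G=\ker p$ it has rank at most $r$, so it is a quadratic form in $r$ linear forms. Apply Lemma 2.4 on $G$ to $q_2$, these linear forms, and the $a_j$. Then transfer the test to $E$ by Lemma 2.3. □

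### 2.3. An Exact Relaxation of Bounded Size

The main step shows that, in the absence of regular zeros, every relevant pseudo-point falls under Lemma 2.5. Put $\omega_m=2^{m+5}$.

**Proposition 2.1.** *Suppose that every member has rank at least $2\omega_m$ and that $P$ contains no regular zero of $q$. Then there are a test of size $2^{O(m^2)}$ and a set $\mathcal P$ of at most two p.s.d. forms such that*

1. *every $p\in\mathcal P$ differs from a member by a form of rank at most $\omega_m$;*
2. *if $\varphi$ passes the test, $\varphi(q)=0$ and $\varphi(a)>0$, then $\varphi(p)=0$ for some $p\in\mathcal P$.*

**Proof.** We use induction on $m$. For $m=0$ the argument does not invoke the induction hypothesis.

If $P=\emptyset$, no pseudo-point has $\varphi(a)>0$, because its mean would lie in $P$. So assume $P\neq\emptyset$. By Lemma 2.1 we may assume that $q_1$ has index at most $m+4$. If $q_1$ is p.s.d., take $\mathcal P=\{q_1\}$ and the empty test. From now on, assume that it is not.

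Decompose $E$ as in Fact 2.3. A block on which $q_1$ is not p.s.d. has dimension at most four times the index of $q_1$ on it. Such blocks therefore have total dimension at most $4m+16$. Every other block is one-dimensional or of type $(\xi^2,2\xi\eta)$.

*Step 1: more than $m$ blocks of type $(\xi^2,2\xi\eta)$.* On their sum, $q=(\|\xi\|^2,2\xi^T\eta)$. Applying one orthogonal matrix to both $\xi$ and $\eta$, we may assume that no $a_j$ involves $\eta_1$. Write

$$
q_1=\xi_1^2+q_1',\qquad q_2=2\xi_1\eta_1+q_2',
$$

where $q_1'$ and $q_2'$ involve neither $\xi_1$ nor $\eta_1$. Take $\mathcal P=\emptyset$ and the test of Lemma 2.4 for $q_1$ and $a$.

A pseudo-point as in statement 2 would give $z\in P$ with $q_1(z)=0$. We can arrange that $\xi_1\ne0$ at $z$. Indeed, if $\xi_1=0$, then $q_1'(z)=0$. Since $q_1'$ is not p.s.d., an arbitrarily small move makes $q_1'$ negative, and we then set $\xi_1=\sqrt{-q_1'}$. Now change $\eta_1$ so that $q_2=0$. The point stays in $P$, and the Jacobian of $q$ in $(\xi_1,\eta_1)$ has determinant $4\xi_1^2\ne0$. This is a regular zero in $P$, so no such pseudo-point exists.

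*Step 2: a subspace of bounded dimension.* We may now assume that the blocks of dimension at least two have total dimension at most $6m+16$. Fix a basis of $E$ adapted to the blocks, and let the vectors $e_i$ span the one-dimensional blocks.

Let $K\subseteq\mathbb R^2$ be the cone generated by the vectors $q(e_i)$. It has nonempty interior, since otherwise some member would have rank at most $6m+16$. As a finitely generated planar cone, $K$ is generated by at most four of the $q(e_i)$, say those with $i\in I_0$. Also,

$$
K=\{v:\lambda^Tv\ge0\ \text{for all }\lambda\in\Gamma\}
$$

for a set $\Gamma$ of at most two nonzero vectors.

Let $J$ be nonempty. On $G_J$ every member has rank at least $2\omega_m-2m\ge2\omega_{m-|J|}$. By Lemma 2.1, the induction hypothesis applies to $G_J$ and the forms $a_j$ with $j\notin J$. It gives a test $\mathcal T_J$ and a set $\mathcal P_J$. By statement 1, each $p\in\mathcal P_J$ has rank at least four. Fix a projection $\Pi_J$ onto $G_J$. For each such $p$, select four basis vectors on whose span $p\circ\Pi_J$ is positive definite.

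Let $W$ be spanned by all these selected vectors, the blocks of dimension at least two, and the $e_i$ with $i\in I_0$. Then

$$
\dim W\le 8\cdot2^m+6m+20\le\omega_m .
$$

Let $\Pi$ be the projection along $W$ onto the span of the remaining $e_i$. For $w\in W$ and $x\in E$ we have

$$
q(w+\Pi x)=q(w)+q(\Pi x),\qquad q(\Pi x)\in K. \tag{3}
$$

Hence $\mathcal P=\{q_\lambda\circ\Pi:\lambda\in\Gamma\}$ consists of p.s.d. forms and satisfies statement 1.

*Step 3: the test.* By Lemma 2.3 there is a test $\mathcal T^*$ on $E$ such that every $\psi$ passing it has the following properties for all nonempty $J$:

- $\psi(p\circ\Pi_J)\ge0$ for all $p\in\mathcal P_J$;
- $\psi_{G_J}$ passes $\mathcal T_J$;
- if $\psi(a_j)=0$ for all $j\in J$, then $\psi_{G_J}$ and $\psi$ agree on $q$ and $a$.

For $(w,t)\in W\times\mathbb R$, define $\varphi_{w,t}(f)=\varphi(f(w+t\Pi x))$. Lemma 2.2 gives a test on $\varphi$ that forces every $\varphi_{w,t}$ to pass $\mathcal T^*$. Add the coordinates of $x-\Pi x\in W$ to its list $\mathcal L$, and enforce $\varphi(p)\ge0$ for $p\in\mathcal P$. This is our test. If $R$ bounds the sizes of the $\mathcal T_J$, its size is at most $2^{O(m+1)}(R+1)$. Induction gives the bound $2^{O(m^2)}$.

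*Step 4: deforming a pseudo-point.* Suppose that $\varphi$ passes the test, $\varphi(q)=0$, $\varphi(a)>0$, and $\varphi(p)>0$ for all $p\in\mathcal P$. We derive a contradiction.

The vector $v=\varphi(q\circ\Pi)$ lies in the interior of $K$. Thus $v=\sum_{i\in I_0}c_iq(e_i)$ with all $c_i>0$. Let $\bar x$ be the mean of $\varphi$ and put $w^0=\bar x-\Pi\bar x$. By (3) and the test,

$$
q(w^0)=-v,\qquad \varphi_{w,t}(q)=q(w)+t^2v,\qquad \varphi_{w,t}(a)=a(w+t\Pi\bar x).
$$

Write $w_i$ for the coordinate of $w$ along $e_i$, and consider

$$
M=\{(w,t)\in W\times\mathbb R:\ q(w)+t^2v=0,\ \ w_i\ne0\ \text{for all } i\in I_0\}.
$$

The partial derivatives $2w_iq(e_i)$, $i\in I_0$, span $\mathbb R^2$. Hence $M$ is a manifold of dimension $\dim W-1$. Its slice $t=0$ is a manifold of dimension $\dim W-2$ and consists of regular zeros of $q$.

Define $w(t)$ by

$$
w_i(t)=\pm\sqrt{(w_i^0)^2+(1-t^2)c_i}\qquad(i\in I_0),
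$$

with signs chosen so that $w_i(1)=w_i^0$, and keep the other coordinates of $w^0$. Then $q(w(t))=-t^2v$. So the curve $(w(t),t)$, $0\le t<1$, lies in one connected component $M_0$ of $M$. If $m=0$, then $w(0)$ is a regular zero in $P=E$, which is already a contradiction. Assume $m\geq1$.

For nonempty $J$ and $p\in\mathcal P_J$, the function $(w,t)\mapsto\varphi_{w,t}(p\circ\Pi_J)$ is a p.s.d. quadratic form on $W\times\mathbb R$. At $t=0$ it equals $p\circ\Pi_J$, which has rank at least four on $W$. Its zero set is therefore a linear subspace of codimension at least four, and it meets $W\times\{0\}$ in a subspace of codimension at least four in $W$.

Let $Z$ be the union of these finitely many subspaces. It has codimension at least two both in $M$ and in the slice $t=0$ of $M$. A subset of codimension at least two cannot disconnect a connected manifold (Hurewicz and Wallman [13, chapter IV]). Thus $M_0\setminus Z$ is connected and dense in $M_0$, and it contains a point with $t=0$.

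Consider the continuous function $\mu(w,t)=\min_j\varphi_{w,t}(a_j)$. It is positive at $(w(t),t)$ for $t$ near one, and hence somewhere on $M_0\setminus Z$. It is nonpositive on the slice $t=0$ of $M$, because $P$ contains no regular zero. So $\mu$ vanishes at some $(w,t)\in M_0\setminus Z$.

Put $\psi=\varphi_{w,t}$ and $J=\{j:\psi(a_j)=0\}\neq\emptyset$. By Step 3, $\psi_{G_J}$ passes $\mathcal T_J$, vanishes on $q$, and is positive on $a_j$ for all $j\notin J$. The induction hypothesis gives $\psi(p\circ\Pi_J)=0$ for some $p\in\mathcal P_J$. This means that $(w,t)\in Z$, a contradiction. □

We can now drop all hypotheses on $q$ and $a$.

**Theorem 2.1.** *For any two quadratic forms $q$ and any $m$ linear forms $a$ on $E$, there is a test of size $2^{O(m^2)}$ with the following property. If $\varphi$ passes it and $\varphi(q)=0$, then some $x\in E$ satisfies*

$$
q(x)=0,\qquad \operatorname{sign}a_j(x)=\operatorname{sign}\varphi(a_j)\quad(j=1,\dots,m).
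$$

**Proof.** There are $3^m$ sign vectors. It suffices to construct, for each sign vector not attained by a zero of $q$, a test that excludes it. By Lemma 2.3 we may restrict to the subspace on which the forms with sign zero vanish. After changing signs, we may then assume that the sign vector is positive. Thus $P$ contains no zero of $q$.

If some member has rank less than $2\omega_m$, use Lemma 2.5 with $p=0$. Otherwise, combine the test of Proposition 2.1 with the tests of Lemma 2.5 for the forms $p\in\mathcal P$. In either case, a passing pseudo-point with $\varphi(q)=0$ and $\varphi(a)>0$ would yield a zero of $q$ in $P$. □

### 2.4. Positivstellensatz and S-Lemma

Theorem 2.1 lets us apply Fact 2.1 to a system whose size does not depend on $n$.

**Theorem 2.2.** *For each $m$ there are integers $k(m)$ and $D(m)$ with the following property. Let (1) consist of $m$ polynomials of degree at most two, in any number of variables, whose Hessians span a space of dimension at most two. Then (1) is infeasible if and only if it has a refutation (2) with $k=k(m)$ and degree at most $D(m)$. Both integers are bounded by a tower of exponentials in $m$ of fixed height.*

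**Proof.** At a solution of (1) the left side of (2) is positive, so a refutation implies infeasibility. Conversely, suppose that (1) is infeasible. Choose $C$ and $B$ whose span contains all the Hessians, and write

$$
g_j(z)=\tfrac12\alpha_jz^TCz+\tfrac12\beta_jz^TBz+c_j^Tz+e_j.
$$

On $E=\mathbb R^{n+3}$, with coordinates $x=(h,z,t_1,t_2)$, define

$$
q_1=\tfrac12z^TCz-ht_1,\qquad q_2=\tfrac12z^TBz-ht_2,
$$

$$
a_0=h,\qquad a_j=\alpha_jt_1+\beta_jt_2+c_j^Tz+e_jh .
$$

Put $x(z)=(1,z,\tfrac12z^TCz,\tfrac12z^TBz)$. Then $q(x(z))=0$ and $a_j(x(z))=g_j(z)$. Every zero of $q$ with $h>0$ is a positive multiple of some $x(z)$.

Take the test $(\mathcal L,\mathcal S)$ of Theorem 2.1 and add $a_0,\dots,a_m$ to $\mathcal L$. Introduce a variable $y_l$ for each $l\in\mathcal L$ and a symmetric matrix of variables $Y=(Y_{SS'})_{S,S'\in\mathcal S}$. Let $\Sigma$ be the following system.

- Take a basis of the linear relations among the polynomials $1$, $l$, $ll'$, $S^TS'$, $q_1$, $q_2$ on $E$. Impose each relation with these polynomials replaced by $1$, $y_l$, $y_ly_{l'}$, $Y_{SS'}$, $0$, $0$, respectively.
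- Require all principal minors of $Y$ to be nonnegative.
- Require $y_{a_0}=1$, and impose on $y_{a_j}$ the sign condition that (1) imposes on $g_j$.

A solution of $\Sigma$ defines a linear functional on the span of the listed polynomials. It extends to a pseudo-point that passes the test and vanishes on $q$. Theorem 2.1 would then give a solution of (1). Hence $\Sigma$ is infeasible.

The number of variables, the number of conditions and the degrees in $\Sigma$ are bounded in terms of $m$. By Fact 2.1, $\Sigma$ has a refutation of degree bounded in terms of $m$. Its strict conditions are on single variables, so the exponent $k$ is bounded as well. Multiplying by a square, we raise it to a fixed value $k(m)$.

Now substitute

$$
y_l=l(x(z)),\qquad Y_{SS'}=S(x(z))^TS'(x(z)).
$$

The relations and the equation $y_{a_0}=1$ hold identically in $z$. Each principal minor of $Y$ becomes a Gram determinant, which is a sum of squares by the Cauchy–Binet formula. Each $y_{a_j}$ becomes $g_j$. The result is a refutation of (1), and the degree has grown by a factor of at most four. □

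To state the consequence for (P$_0$), let $T_D$ be the set of all sums of terms $\sigma g$ of degree at most $D$. Here $\sigma$ is a sum of squares, and $g$ is a product of a subset of the $m+1$ polynomials $-f_2$ and $(d-A^Tz)_j$.

**Theorem 2.3 (S-Lemma with Linear Inequalities).** *There are integers $k$ and $D$, depending only on $m$, such that for every instance of* (P$_0$) *and every $\gamma\in\mathbb R$ the following are equivalent:*

1. *$f_2(z)\le0$ and $A^Tz\le d$ imply $f_1(z)\ge\gamma$.*
2. *There exist $p,p'\in T_D$ with $p\,(f_1-\gamma)=(f_1-\gamma)^{2k}+p'$.*

**Proof.** For $1\Rightarrow2$, apply Theorem 2.2 to $\gamma-f_1>0$, $-f_2\ge0$, $d-A^Tz\ge0$. Separate the terms of the middle sum in (2) that contain the factor $\gamma-f_1$. For $2\Rightarrow1$, note that at a feasible point with $f_1<\gamma$, the left side would be nonpositive and the right side positive. □

Statement 2 is an SDP feasibility problem with $2^{m+2}$ blocks, each of order at most $\binom{n+D}{D}$. For fixed $m$ its size is polynomial in $n$. It is feasible exactly when $\gamma\le\operatorname{val}(\mathrm P_0)$, including at a finite optimal value that is not attained.

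**Remark 2.1.** Theorem 2.2 also covers quadratic equality constraints, two-sided constraints, a fixed number of ball and reverse ball constraints as in [3], and the maximum of a fixed number of objectives with a common Hessian as in [15, section 2.3].

**Remark 2.2.** The multiplier $p$ cannot be avoided. If statement 1 were equivalent to $f_1-\gamma\in T_D$ for a fixed $D$, the cone of $5\times5$ copositive matrices would be a projection of a spectrahedron. Bodirsky et al. [5] proved that it is not.

## 3. A Smaller Degree Bound under a Recession Condition

The tower in Theorem 2.2 comes from applying Fact 2.1 to a system that grows with $m$. Under the following assumption, we need that fact only for systems of absolutely bounded size.

**Assumption 3.1.** *There is no $z\ne0$ with $z^TCz\le0$, $z^TBz\le0$ and $A^Tz\le0$.*

This holds for the ETRS, whenever $C+\lambda B\succ0$ for some $\lambda\ge0$, and whenever the polyhedron is nonempty and bounded.

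Call a system *closed* if it has no strict inequalities. The next lemma is a version of the weak inference and weak existence rules of [19], in a form that costs only a constant factor in the degree.

**Lemma 3.1.** *Let $\mathcal F(u)$ and $\mathcal F_1(u,v),\dots,\mathcal F_r(u,v)$ be closed systems, where the list $v$ may be empty and may depend on the system. Suppose that*

1. *$r$, the numbers of variables and conditions, and the degrees are at most $\kappa$;*
2. *for each of its variables $v_k$, the system $\mathcal F_i$ contains an equation in $(u,v_k)$ that is monic in $v_k$;*
3. *every solution of $\mathcal F$ extends to a solution of some $\mathcal F_i$.*

*Let $\mathcal H(x)$ be a closed system containing $\mathcal F(u(x))$, where $u(x)$ is affine. If every $\mathcal H\cup\mathcal F_i(u(x),v)$ has a refutation of degree at most $D\ge1$, then $\mathcal H$ has one of degree at most $c(\kappa)D$.*

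**Proof.** Constants in this proof depend only on $\kappa$. Fix $i$. In the given refutation, replace each polynomial being squared, and each multiplier of an equation, by its remainder modulo the monic equations. The remainders have the form $b(x)^Te(v)$, where $e(v)$ is a fixed vector of $O(1)$ monomials and $\deg b=O(D)$.

The identity now holds modulo the monic equations and has degree $O(1)$ in $v$. Dividing once more gives

$$
1+\sum_I f_I(u,v)\,e(v)^TG_I(x)e(v)+\sum_k\pi_k(x,v)f_k'(u,v)+\eta(x,v)=0. \tag{4}
$$

Here the $f_I$ are the products of the inequalities of $\mathcal F_i$, and the $f_k'$ are its equations. The polynomials $\pi_k$ and $\eta$ have degree $O(1)$ in $v$. The coefficients of $\eta$ are polynomial combinations of the equations of $\mathcal H$. Each $G_I$ is a sum $\sum_\nu h_\nu b_\nu b_\nu^T$, where the $h_\nu$ are products of inequalities of $\mathcal H$. All terms have degree $O(D)$ in $x$.

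Now treat $u$, the entries of the $G_I$, and the coefficients of $\pi_k$ and $\eta$ with respect to $v$ as independent variables, for all $i$ together. Impose $\mathcal F(u)$, nonnegativity of the principal minors of the $G_I$, the equations $\eta=0$, and the identities (4) coefficient by coefficient in $v$. This system has bounded size. It is infeasible by hypothesis 3, so Fact 2.1 gives a refutation of degree $O(1)$.

Substitute the original polynomials in $x$. The equations coming from (4) vanish identically. By the Cauchy–Binet formula, each principal minor of $G_I$ is a sum of squares multiplied by products of the $h_\nu$. We obtain a refutation of $\mathcal H$ of degree $O(D)$. □

**Proposition 3.1.** *Suppose that no $x$ satisfies $q(x)<0$ and $a(x)\ge0$. Suppose also that on every $G_J$, including $G_\emptyset=E$, the pair $q$ is an orthogonal sum of one-dimensional and complex blocks. Then the system*

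$$
q_1\le-1,\qquad q_2\le-1,\qquad a\ge0 \tag{5}
$$

*has a refutation of degree $2^{O(m^2)}$.*

**Proof.** If no $y$ has $q(y)<0$, Fact 2.2 and separation give $\lambda\ge0$ with $\lambda_1+\lambda_2=1$ and $q_\lambda$ p.s.d. Then

$$
1+q_\lambda+\sum_i\lambda_i(-1-q_i)=0
$$

is a refutation. This covers $m=0$, and we continue by induction on $m$.

*A path.* We can choose $y$ with $q(y)<0$ in a plane $W$ that is a complex block or a sum of two one-dimensional blocks. Indeed, $q$ maps a complex block onto $\mathbb R^2$. If there is no complex block, Carathéodory's theorem for cones applies, after adding a dummy variable when $\dim E=1$.

For $w\in W$, let $w^2$ denote the complex square in the first case and the coordinatewise square in the second. Then $q(w)$ is a linear function of $w^2$. Whenever $a_j|_W\neq0$, let $d_j$ span its kernel. Perturb $y$ so that its coordinates are nonzero and no $d_j^2$ is a real multiple of $y^2$. Rescale so that $y=1$ or $y=(1,1)$, respectively.

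Squaring maps each closed quadrant $\mathcal Q$ of $W$ homeomorphically onto a set that is stable under adding $sy$ for $s\ge0$. For $w\in\mathcal Q$, let $w(s)\in\mathcal Q$ be the continuous path defined by

$$
w(s)^2=w^2+sy,\qquad s\geq0 .
$$

Write $x=w+x^\perp$, with $x^\perp$ in the sum of the other blocks, and put $\gamma_j=a_j(x^\perp)$. Then

$$
q(w(s)+x^\perp)=q(x)+s\,q(y). \tag{6}
$$

As $s\to\infty$, the point $w(s)/\sqrt s$ tends to the point $y'\in\mathcal Q$ with $y'^2=y$. Since $q(y')=q(y)<0$, there is an index $j_0$, depending only on $\mathcal Q$, with $a_{j_0}(y')<0$.

*Exit times.* Regard $\alpha\in\mathbb R^2$ and $\gamma\in\mathbb R$ as variables, and define

$$
F^\infty=\{(\alpha,\gamma,w):w\in\mathcal Q,\ \alpha^Tw(s)+\gamma\ge0\ \text{for all } s\ge0\}.
$$

Let $F$ be the set of tuples $(\alpha,\gamma,w,s,w')$ such that

$$
w\in\mathcal Q,\quad s\ge0,\quad w'=w(s),\quad \alpha^Tw'+\gamma=0,\quad \alpha^Tw(\cdot)+\gamma\ge0\ \text{on }[0,s].
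$$

These sets are closed and semialgebraic. Each is therefore a finite union of solution sets of closed systems (Bochnak et al. [4, theorem 2.7.2]), which we call its pieces. The pieces do not depend on the problem data. To each piece of $F$, add the valid conditions $s\ge0$, $w'^2=w^2+sy$ and $\alpha^Tw'+\gamma=0$.

Specialize to $\alpha=a_j|_W\ne0$. Then $w'=-\gamma w^*+\tau d_j$ for a fixed $w^*$ with $a_j(w^*)=1$. Apply a nonzero linear functional that vanishes at $y$ to the equation $w'^2=w^2+sy$. This gives a quadratic equation in $\tau$ whose leading coefficient is a nonzero constant. Both $s$ and the coordinates of $w'$ are polynomials in $(\tau,w,\gamma)$. Each therefore satisfies a monic quadratic equation over $\mathbb R[w,\gamma]$ of bounded total degree. Add these equations to the pieces as well.

*Branching.* Starting from (5), proceed as follows.

1. Branch on the quadrant $\mathcal Q$ containing $w$.
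2. For each $j$, branch over the pieces of $F^\infty$ and $F$ with $(\alpha,\gamma)=(a_j|_W,\gamma_j)$. In the latter case, introduce new variables $(s_j,w^{(j)})$. Use only $F^\infty$ if $a_j|_W=0$, and only $F$ if $j=j_0$. These cases are exhaustive because $a_j(x)\geq0$.
3. Use at most $m-1$ comparisons to find an index $j$ with smallest $s_j$. The inequalities $s_j\le s_i$ are sums of comparisons, so they can be added at no cost in degree.
4. For each $i$, add $a_i(w^{(j)})+\gamma_i\ge0$. This follows from the pieces chosen for $i$ and $j$, together with $s_j\le s_i$ if $s_i$ is present.

Each branch consists of $O(m)$ steps, and Lemma 3.1 applies to each with an absolute constant $\kappa$.

At the end of a branch, $x'=w^{(j)}+x^\perp$ satisfies $a_j(x')=0$ and $a(x')\ge0$. By (6), modulo the equations of the branch,

$$
-1-q_i(x')=(-1-q_i(x))+s_j|q_i(y)|,\qquad i=1,2.
$$

The induction hypothesis gives a refutation of (5) on $\ker a_j$, of degree $D_{m-1}$. Substituting the projection of $x'$ onto $\ker a_j$ gives a refutation of the branch of degree $O(D_{m-1}+m)$. Lemma 3.1 now gives $D_m\le2^{O(m)}(D_{m-1}+1)$, and hence $D_m\le2^{O(m^2)}$. □

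**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $\gamma<\operatorname{val}(\mathrm P_0)$. Then the system $f_1\le\gamma$, $f_2\le0$, $A^Tz\le d$ has a refutation of degree $2^{O(m^2)}$. The bound is independent of $n$, the coefficients, and $\gamma$.*

**Proof.** Let $q_1$ and $q_2$ be the homogenizations of $f_1-\gamma$ and $f_2$ in $x=(h,z)$. Let $a$ consist of $h$ and the entries of $hd-A^Tz$. No $x\neq0$ satisfies $q(x)\le0$ and $a(x)\ge0$: the choice of $\gamma$ excludes $h>0$, and Assumption 3.1 excludes $h=0$.

By compactness of the unit sphere, the same holds for $q_i'=q_i-R_i$ when $R_1$ and $R_2$ are sufficiently small positive definite forms. Choose them generically, so that part 3 of Fact 2.3 applies to $q'$ on every $G_J$. Take $\epsilon>0$ such that both forms $R_i-\epsilon h^2$ are p.s.d.

Apply Proposition 3.1 to $q'/\epsilon$ and set $h=1$. Then $-1-q_i'/\epsilon$ equals $-q_i/\epsilon$ plus a sum of squares of affine functions. Expanding gives the required refutation. □

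## 4. Lower Bounds

The model of Jiang and Li [15] also permits nonpolyhedral conic constraints. The next result shows that Theorem 2.2 extends neither to such constraints nor to three Hessians. Its proof evaluates a refutation along a curve of near-solutions, a technique used by Grigoriev and Vorobjov [11].

**Theorem 4.1.** *Put $y_0=1$. The following system in the variables $y_1,\dots,y_n,u,v$ is infeasible, and each of its refutations has degree at least $2n+2$:*

$$
g_1:=u^2-\sum_{i=1}^ny_i^2\ge0,\qquad g_2:=\sum_{i=0}^{n-1}y_iy_{i+1}-uv\ge0,
$$

$$
v^2-u^2-1\ge0,\qquad v\ge0,\qquad u>0.
$$

The third and fourth conditions together form the second order cone constraint $\|(1,u)\|\le v$.

**Proof.** Suppose that there is a solution, and let $S=\sum_{i=1}^ny_i^2$. The Cauchy–Schwarz inequality for $(y_0,\dots,y_n)$ and $(y_1,\dots,y_n,0)$ gives

$$
uv\le\sum_{i=0}^{n-1}y_iy_{i+1}\le\sqrt{S(1+S)}\le u\sqrt{1+u^2}\le uv .
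$$

Equality holds throughout. Hence $S=u^2>0$, and the second vector is $\theta$ times the first for some $\theta$. This forces $y_i=\theta^i$ and $\theta^{n+1}=0$, so $S=0$, a contradiction.

For $0<\tau<1$, set

$$
y_i=\tau^i,\qquad u=\frac{\tau}{\sqrt{1-\tau^2}},\qquad v=\frac1{\sqrt{1-\tau^2}} .
$$

All conditions hold except the second, and $g_2=-\tau^{2n+1}/(1-\tau^2)$. A refutation has the form $u^{2k}+p'+pg_2=0$, where $p$ and $p'$ are polynomials that are nonnegative along this curve. As $\tau\to0$, the value of $p$ stays bounded, so $u^{2k}=O(\tau^{2n+1})$. Since $u/\tau\to1$, we obtain $2k\ge2n+2$. □

**Remark 4.1.** The degree in Theorems 2.2 and 3.1 must grow at least linearly with $m$. For odd $n$, consider

$$
0\le z_i\le1\quad(i=1,\dots,n),\qquad \sum_iz_i=n/2,\qquad \sum_iz_i(1-z_i)\le0 .
$$

Modulo the equations $z_i^2=z_i$, both $z_i$ and $1-z_i$ are squares. A refutation of degree $D$ thus gives a sum of squares refutation of the corresponding knapsack equations of degree at most $2D$. Grigoriev [9] proved that such a refutation has degree $\Omega(n)$.

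## 5. Conclusions

For every GETRS with $m$ linear inequalities, all valid lower bounds have certificates of a degree that depends only on $m$. The underlying theorem holds for arbitrary systems of quadratic equations and inequalities whose Hessians span at most two dimensions, and it fails for three.

Our upper bounds are far too large for computation, and the true growth of the degree in $m$ remains open. The example in Theorem 4.1 also becomes feasible under arbitrarily small relaxations of its constraints. We do not know whether a dimension-free bound holds for three Hessians when infeasibility is stable under perturbation.
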